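# EMBER: Minimax-Optimal Learning under Rare Failures from One Digital Twin Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Server failures are rare but costly, so reinforcement learning (RL) policies for edge computing are trained in a digital twin that makes failures more frequent. Siew et al. proved that their importance sampling algorithm FIRE-ImRE converges to the optimal Q-function of the true system, without a rate. We determine how long the twin must run. Consider $S$ states, $A$ actions, a cost-weighted horizon $H_W$ and a twin of diameter $D$. Our algorithm EMBER learns the optimal Q-function and a policy to accuracy $\xi$, relative to the cost scale of each state, in $\tilde O(SA(H_W+D)/\xi^2)$ steps of one trajectory. It needs no resets or mixing assumption, and the bound holds for all $\xi\le1$. In the server outage model, $H_W=O(1/(1-\gamma))$ however rare or expensive failures are. We prove a lower bound that matches up to logarithms, and show that FIRE-ImRE can need exponentially many steps.

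## 1 Introduction

An edge computing operator migrates services as users move, and places backups in case a server fails. A failure may be too rare to appear in training data and still account for much of the expected cost. The FIRE framework [1] therefore trains in a digital twin. The twin replaces the true failure rate $\epsilon(s)$ by an adaptive rate $\hat\epsilon(s)\in[\delta_0,1-\delta_0]$, and importance weights correct the Q-learning updates.

The main theorem of [1, Theorem 4] states that, under unichain and step size conditions, the resulting algorithm FIRE-ImRE converges to the optimal Q-function $Q^*$ of the true system. It leaves open how long this takes, and whether oversampling removes the dependence on the rarity of failures.

### 1.1 Challenges: Rare Failures and Finite Training Time

Three obstacles stand in the way of a sharp rate. First, *costs have very different scales*. A failure of probability $\epsilon$ matters when it costs about $1/\epsilon$, so bounds in terms of the largest cost deteriorate as failures become rarer.

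Second, *the twin follows one trajectory*. Forcing a failure changes which states can be sampled next.

Third, *travel is expensive*. Standard guarantees ask for about $H/\xi^2$ samples of every state-action pair, where $H=1/(1-\gamma)$. Each sample may take $D$ steps to reach, which leads to the product $HD$.

### 1.2 EMBER: Exploration with Multiscale Bounds for Estimation under Rare Events

EMBER treats the decision to fail as a second action. It collects enough data for every policy and every failure rate at once, and then reweights these data to the true rate. We make three **contributions**.

- **A finite-time guarantee.** EMBER reaches accuracy $\xi$ in $\tilde O(SA(H_W+D)/\xi^2)$ steps, so horizon and travel time add (Theorem 5). It does not need to know $D$, $H_W$ or the cost scale. Almost sure convergence follows, with a rate and under a weaker hypothesis than in [1] (Corollary 6).
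- **A matching lower bound.** No rule for choosing actions and failure rates improves on this bound by more than logarithmic factors in the worst case (Theorem 7).
- **A separation.** With any fixed clipping level $\delta_0$, FIRE-ImRE can need exponentially many steps where EMBER needs polynomially many (Proposition 2). A change of sampling rule is therefore necessary.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the learning problem. Section 5 presents EMBER and its guarantees, Section 6 proves the lower bound, and Section 7 concludes. The appendices contain the two longer proofs.

## 2 Background and Related Work

**Importance sampling of rare events** in a simulator with an adjustable event probability was studied by Frank, Mannor and Precup [2], who analyzed convergence, bias and variance for policy evaluation. Related adaptive schemes appear in [3]. Siew et al. [1] extended convergence to Q-learning.

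**Finite-sample theory** is well developed for ordinary Markov decision processes (MDPs) with rewards of size at most one. The table lists bounds for absolute error $\xi H$, up to logarithms. Here $\mu_{\min}$ is the smallest stationary state-action probability of the behavior policy.

| Method | Access | Steps |
|---|---|---|
| Q-learning [4], [5], leading term | trajectory | $H^2/(\mu_{\min}\xi^2)$ |
| Variance-reduced Q-learning [6], leading term | trajectory | $H/(\mu_{\min}\xi^2)$ |
| Plug-in estimation [7]–[9] | arbitrary resets | $SAH/\xi^2$ |
| Plug-in with the sample collector of [10] | trajectory | $SAHD/\xi^2+S^2AD^{3/2}$ |
| **EMBER** | trajectory | $SA(H+D)/\xi^2$ |

When the earlier bounds are applied to the true system, the cost range, the diameter and $1/\mu_{\min}$ can all grow like $1/\epsilon$. Even if they are carried over to the twin with no penalty for large costs, the trajectory bounds remain of order at least $SAHD/\xi^2$ on the instances of Section 6. EMBER saves a further factor $\min(H,D)$.

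Closest in spirit is the work of Wang [11] on average-reward policy identification. It shows that one trajectory can match the diameter-based rate available with resets, at sufficiently high accuracy or with two successors per pair. There the sampled and evaluated systems coincide, so the relevant diameter is that of the true system.

**Our techniques** build on several known ideas. The label update is that of real-time heuristic search [12], [13]. Inverse-count bonuses and coverage criteria come from reward-free and reward-agnostic exploration [14], [15]. Estimating increments of a value function from fresh samples is the principle of variance reduction [16], [17], and our lower estimates of these increments follow Feige [18]. The error analysis adapts the total variance argument of [7] and the leave-one-out argument of [8]. The lower bound combines the self-loop of [7] with the tree of [19].

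## 3 Learning in a Digital Twin

### 3.1 Failure Model

There are $S\ge2$ states and $A$ actions, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Let $z\in\{0,1\}$ indicate a failure. Each *triple* $x=(s,a,z)$ has an unknown successor distribution $P_x$ and an unknown reward function $r(x,\cdot)$. Costs are negative rewards. We write $P_xf$ and $\operatorname{Var}_x(f)$ for the mean and variance of $f$ under $P_x$. When $x$ and $s$ appear together, $s$ is the state of $x$.

**The true system** draws $z$ with known probabilities $w_1(s)=\epsilon(s)$ and $w_0(s)=1-\epsilon(s)$. Thus
$$Q^*(s,a)=\sum_z w_z(s)P_{s,a,z}(r+\gamma V^*),\qquad V^*(s)=\max_aQ^*(s,a).$$
The model of [1] is the case where the successor is $(\tilde s,z)$, with a *record* $\tilde s\sim h(\cdot\mid s,a)$ describing users and services.

**The twin** lets the learner choose the action and the failure probability $\hat\epsilon\in[0,1]$ at each step. The learner observes $z$, the successor and the reward, and continues from that successor. In particular, it can choose $z$ outright.

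The *twin diameter* $D$ is the maximum, over ordered pairs of states, of the least expected time to go from one to the other when both $a$ and $z$ are controlled. It does not depend on $\epsilon$.

We assume only that $D<\infty$. The step size condition of [1] requires every state-action pair to be updated infinitely often, which already forces $D<\infty$.

### 3.2 Rewards and Cost Envelopes

We measure the error at each state against the costs at stake there.

**Definition 1.** A positive function $W$ on states is an *envelope* if, for all $(s,a)$,
$$\sum_z w_z(s)Y_{s,a,z}\le W(s),\qquad\text{where } Y_x=\max_{s':P_x(s')>0}\big(|r(x,s')|+\gamma W(s')\big).\tag{1}$$
Its *horizon* is
$$H_W=\max_{s,\pi}\frac1{W(s)}\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^tW(s_t),$$
where the expectation is in the true system.

Every model has an envelope, and iterating (1) gives $|V^\pi|\le W$ for all policies. If $|r|\le1$, we may take $W\equiv H$, with $H_W=H$. In general, (1) weights each failure cost by its probability, so $W$ can be far smaller than $H\max|r|$.

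**Proposition 1.**

(a) *Every envelope satisfies $H_W\le H+\lceil H\ln(\max W/\min W)\rceil$.*

(b) *(Server outages.) Suppose $z=1$ always leads into a set $\mathcal S_f$ of failure states and $z=0$ into its complement. Let $|r|\le F$ when $z=1$ and $|r|\le1$ when $z=0$. Suppose $\epsilon(s)\le\epsilon$ off $\mathcal S_f$ and $\epsilon(s)\le1-1/\kappa$ on $\mathcal S_f$, where $1\le\kappa\le H$. Put $W_0=H(1+2\epsilon\kappa F)$. Then $W=W_0+\kappa F\mathbf 1_{\mathcal S_f}$ is an envelope with $H_W\le3H/2$.*

*Proof.* (a) By (1), $\gamma^t\mathbb EW(s_t)\le\min\{W(s_0),\gamma^t\max W\}$. Use the first bound for $t<\lceil H\ln(\max W/\min W)\rceil$ and the second afterwards.

(b) The left side of (1) is at most $1+\gamma W_0+\epsilon(s)(1+\kappa)F\le W(s)$. The probabilities $p_t=\Pr(s_t\in\mathcal S_f)$ satisfy $p_{t+1}\le\epsilon+(1-1/\kappa)p_t$, so $p_t\le p_0+\epsilon\kappa$. Hence $\mathbb EW(s_t)\le W(s_0)+\epsilon\kappa^2F\le\frac32W(s_0)$. ∎

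Here $\kappa$ bounds the mean outage length. If $\epsilon\kappa F=O(1)$, then $W=O(H)$ at normal states, even as $\epsilon\to0$ and $F\to\infty$.

## 4 Training Time under Rare Events

Fix an envelope $W$, which the learner need not know. After at most $T$ steps, the learner outputs an estimate $\hat Q$ and a deterministic policy $\hat\pi$. We call them *$\xi$-accurate* if, respectively,
$$|\hat Q(s,a)-Q^*(s,a)|\le\xi W(s)\quad\text{and}\quad V^*(s)-V^{\hat\pi}(s)\le\xi W(s)\qquad\text{for all }s,a.$$
We seek the smallest sufficient $T$. Neither the true failure rate nor a clipped rate achieves it.

**Proposition 2.** *Let $k\ge1$, $0<\epsilon\le1/H$ and $\xi<1/4$. There are two models of the form in [1], with $S=2k+2$, $A=1$, $D\le k+2$, failure rate $\epsilon$ and envelope $W\equiv H$, for which the following holds. Suppose $\hat Q$ is $\xi$-accurate with probability at least $3/4$ in both models.*

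- *If the learner always uses $\hat\epsilon=\epsilon$, then $T\ge1/(2\epsilon)$.*
- *If it always uses $\hat\epsilon\ge\delta_0$, as FIRE-ImRE does, then $T\ge\frac12(1-\delta_0)^{-k}$.*

*Proof.* The record $j\in\{0,\dots,k\}$ counts uptime. The next record is $\min(j+1,k)$ from $(j,0)$, and $0$ from $(j,1)$. Start at $(0,0)$.

All rewards vanish in the first model. In the second, a failure from $(k,0)$ costs $1/\epsilon$. The values at $(k,0)$ differ by at least $1/(1-\gamma(1-\epsilon))\ge H/2$, so the learner must tell the models apart.

The observations agree until that failure occurs, so it must occur with probability at least $1/2$. In the first case this probability is at most $T\epsilon$. In the second it is at most $T(1-\delta_0)^k$, because reaching $(k,0)$ takes $k$ consecutive steps without failure. ∎

## 5 Failure-Adaptive Exploration and Learning

Given a budget $T$ and a confidence parameter $\delta\in(0,1)$, set
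$$M=2SA,\qquad L=\lceil4\ln(2MT/\delta)\rceil,\qquad R=6L,\qquad G=13L.$$
Let $T_0=2^J$ be the largest power of two not exceeding $T/(4R)$, and put $m=T_0/(32ML)$. If $T<8R$, the algorithm returns zero. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 5.1 Choosing Actions and Failures

**Idea behind the algorithm.** We look for sample sizes $n(x)$ and a function $\ell$, with values in $[0,D+1]$, such that
$$\frac{\nu}{n(x)}\le1+P_x\ell-\ell(s)\qquad\text{for every triple }x,\tag{2}$$
where $\nu$ is about $T/M$. Summing (2) over $h$ steps bounds the expected sum of $1/n(x_t)$ by $(h+D+1)/\nu$. The diameter is thus paid once per path, for every policy and every failure rate.

We build $\ell$ as an increasing sequence of *labels* $\ell_0=0,\ell_1,\dots$. The labels depend on past samples, so reusing those samples to estimate $P_x\ell_t$ could overfit. We split $\ell_t$ into increments and estimate each one from later samples only.

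**Multiscale estimates.** A *window* of level $k$ is an interval $I=[u,v)=[i2^k,(i+1)2^k)\subseteq[0,T_0)$. Its increment is $\Delta_I=\ell_v-\ell_u\ge0$. The windows form a binary tree, and $I^+$ denotes the right sibling of a left child $I$.

For $t<T_0$, let $\mathcal D(t)$ be the set of left children $I$ with $t\in I^+$. These windows partition $[0,t)$ according to the binary digits of $t$. Hence $\ell_t=\sum_{I\in\mathcal D(t)}\Delta_I$.

For $I\in\mathcal D(t)$, take the successors observed from $x$ at times in $I^+$ before $t$. Deal them cyclically into $G$ groups. If group $i$ has $n_i$ members, and $\Delta_I$ sums to $\Sigma_i$ over them, put
$$\hat\mu_{I,t}(x)=\min_{i\le G}\frac{\Sigma_i}{n_i+1}.$$
With $N_t(x)$ the number of uses of $x$ before time $t$, define
$$\Gamma_t(x)=1+\sum_{I\in\mathcal D(t)}\hat\mu_{I,t}(x)-\frac m{N_t(x)+1}.\tag{3}$$

> **Algorithm 1: Explore**
>
> 1. Set the clock, all counts and all labels to zero.
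> 2. For $t=0,\dots,T_0-1$:
>    - If all labels are positive, stop and declare the run *complete*.
>    - Choose a triple $x_t$ at $s_t$ that minimizes $\Gamma_t$, breaking ties in a fixed order.
>    - Set $\ell_{t+1}(s_t)=\max\{\ell_t(s_t),\Gamma_t(x_t)\}$, and keep the other labels.
>    - Execute $x_t$ and observe $s_{t+1}$.

### 5.2 The EMBER Algorithm

Let $s^\circ$ be the initial state. A *round* first runs Explore, interrupting it as soon as the state is $s^\circ$. If $s^\circ$ is reached, the round starts a new run of Explore, called its *main run*. A round takes at most $2T_0$ steps, and all main runs have the same distribution.

> **Algorithm 2: EMBER**
>
> 1. Perform $R$ rounds. Let $n(x)$ be the smallest number of uses of $x$ in a complete main run.
> 2. Perform $R$ more rounds. Keep the first $n(x)$ new outcomes of each $x$, and let $\hat P_x$ be their empirical distribution.
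> 3. Return the solution $\hat Q$ of (4) and its greedy policy $\hat\pi$. If a quota $n(x)$ is undefined, zero or unmet, return $\hat Q=0$ and any policy.

The equation in step 3 is
$$\hat Q(s,a)=\sum_zw_z(s)\hat P_{s,a,z}(r+\gamma\hat V),\qquad\hat V(s)=\max_a\hat Q(s,a).\tag{4}$$
Its right side is a $\gamma$-contraction and involves only observed rewards. The algorithm takes at most $4RT_0\le T$ steps.

**Importance weights.** Let $\hat\epsilon(s,a)$ be the fraction of failures among the retained samples of $(s,a)$. Equation (4) sets to zero the sample mean of the corrected temporal-difference error of [1], with weights $\epsilon/\hat\epsilon$ and $(1-\epsilon)/(1-\hat\epsilon)$.

### 5.3 Boundedness and Rate of Convergence

Call a run *valid* if all of its estimates satisfy $\hat\mu_{I,t}(x)\le P_x\Delta_I$. Validity follows from a published inequality.

**Lemma 3** (Feige [18, Theorem 1]). *If $X_1,\dots,X_n$ are independent, nonnegative and have mean one, then $\Pr(\sum_iX_i<n+1)\ge1/13$.*

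We first show that the labels stay bounded and that exploration finishes in time.

**Theorem 4.** *There is an absolute constant $C_0$ such that, if $T_0\ge C_0MDL^{10}$, a run of Explore from any state has the following properties.*

(i) *It is valid with probability at least $1-2MT_0^2e^{-L}$.*

(ii) *If it is valid, its labels lie in $[0,D+1]$. If it is also complete, its final labels and counts satisfy $N(x)\ge1$ and*
$$\frac m{2N(x)}\le1+P_x\ell-\ell(s)\qquad\text{for all }x.$$

(iii) *It is complete with probability at least $3/4$.*

*Proof.* See Appendix A. ∎

The proof charges each step to a label increase, a bonus or an estimation error. Under valid estimates, no action lowers the label by more than one in expectation. This limits how much the increments $\Delta_I$ can fluctuate along the trajectory, and hence limits the estimation error.

Our main result follows.

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Consider any model with $D<\infty$, any envelope $W$ and any $\xi\in(0,1]$. If*
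$$T\ge C_1SA\left(\frac{(H_W+D)L^4}{\xi^2}+DL^{11}\right),\tag{5}$$
*then, with probability at least $1-\delta$, both outputs of EMBER are $\xi$-accurate.*

*Proof.* See Appendix B. ∎

The key step multiplies (2) by $Y_x$. This amounts to drawing failures in proportion to their contribution to the envelope, much like the rule of [1], [2]. Since (2) holds for both values of $z$, it covers this rate without the algorithm having to learn it.

Condition (5) is met with $T=\tilde O(SA(H_W+D)/\xi^2)$. For server outages, Proposition 1(b) turns this into $\tilde O(SA(H+D)/\xi^2)$. This bound does not involve $\epsilon$, $F$ or $\kappa$, even inside the logarithms.

**Corollary 6.** *Run EMBER successively along one trajectory with $T=2^k$ and $\delta=2^{-k}$, for $k=1,2,\dots$. At time $t\ge4$, report the output with index $\lfloor\log_2t\rfloor-1$. If $D<\infty$, then almost surely, for all large $t$, the reported policy is optimal and*
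$$|\hat Q_t(s,a)-Q^*(s,a)|\le CW(s)(\ln t)^2\sqrt{\frac{SA(H_W+D)}t}\qquad\text{for all }s,a.$$

*Proof.* The reported execution has ended by time $t$. Theorem 5 and the Borel–Cantelli lemma give the bound. A greedy policy is optimal once the error is below half the smallest positive gap $V^*(s)-Q^*(s,a)$. ∎

**Different users and failure rates.** Steps 1 and 2 of EMBER do not use $\epsilon$, $\gamma$ or the rewards. After replacing $\delta$ by $\delta/k$, one trajectory therefore serves any $k$ prescribed choices of failure rates, discount factors and weights on the observed costs.

## 6 A Matching Lower Bound

The next theorem allows arbitrary adaptive choices of actions and failure probabilities. Its models have the form in [1], and all of their cost comes from failures.

**Theorem 7.** *Let $S\ge12$ be even, $A\ge2$, $H\ge2$, $D\ge6+2\log_AS$, $0<\epsilon\le1/H$ and $0<\xi\le1/200$. There is a family of models with $S$ states, $A$ actions, failure rate $\epsilon$, twin diameter at most $D$ and envelope $W\equiv H$ for which the following holds. Any learner whose $\hat Q$ is $\xi$-accurate with probability at least $3/4$ on every member needs*
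$$T\ge c\,\frac{SA(H+D)}{\xi^2},$$
*where $c>0$ is an absolute constant. The same holds for $\hat\pi$.*

*Proof.* **Construction.** The records are a *gate* and the $S/2-1$ nodes of an $A$-ary tree filled in breadth-first order. Its depth is at most $1+\log_AS$. One leaf is the *sink*. The other leaves, at least $S/8$ of them, are *sites*.

Put $p=1/H$ and $q=4/D$. From every failure state, the next record is the gate. From normal states, the record moves as follows.

- The gate leads to the root with probability $q$, and otherwise to itself.
- An internal node leads to the child selected by the action. Surplus actions select the last child.
- A site leads to the sink with probability $p$, and otherwise to itself.
- The sink leads to itself.

A failure costs $1/\epsilon$, unless it occurs from a normal site state. All other rewards are zero, so $W\equiv H$ is an envelope. The trajectory starts at the normal gate state.

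Call this model $0$. For a site $y$ and an action $a$, model $i=(y,a)$ lowers the exit probability of that pair to $p(1-\eta)$, where $\eta=100\xi\le1/2$.

The twin can reach the gate in two steps. It can then reach the root, with either failure flag, in expected time at most $2/q$, and descend the tree. Its diameter is therefore at most $3+2/q+\log_AS\le D$.

**Separation of values.** Identify $y$ with its normal state. In model $0$, all actions at $y$ are optimal and all failure states have the same value. Subtracting the Bellman equations at $y$ and at the sink shows that their values differ by
$$U=\frac1{1-\gamma(1-\epsilon)(1-p)}\ge\frac H3.$$
Take an optimal policy of model $0$ that plays $a$ at $y$, and run it from $y$ in model $i$. Its expected discounted number of visits to $y$ is at least $U$. The Bellman residual of $V_0^*$ is $\gamma(1-\epsilon)p\eta U$ at $y$ and zero elsewhere. Hence
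$$Q_i^*(y,a)-Q_0^*(y,a)\ge\gamma(1-\epsilon)p\eta U^2\ge\frac{\eta H}{36}>2\xi H.\tag{6}$$
A policy that avoids $a$ at $y$ has the same value in both models. By (6), it is not $\xi$-accurate in model $i$.

**Information.** For value estimation, let $E_i$ be the event $\hat Q(y,a)>Q_0^*(y,a)+\xi H$. For policy learning, let it be the event $\hat\pi(y)=a$. In either case $\Pr_i(E_i)\ge3/4$ for all $i$, while $\Pr_0(E_i)\le1/2$ for at least half of the actions at each site.

Let $N_i$ count the uses of the pair $i$. For at least $SA/16$ indices, Pinsker's inequality and the chain rule give
$$\tfrac18\le\mathrm{KL}(\Pr\nolimits_0\|\Pr\nolimits_i)=\mathbb E_0[N_i]\,\mathrm{kl}(p,p(1-\eta))\le4\eta^2p\,\mathbb E_0[N_i].$$
The sum $\sum_ip\,\mathbb E_0[N_i]$ is the expected number of moves from a site to the sink. It is at most $pT$. It is also at most $qT$, since each such move needs a new passage through the gate. Thus $4\eta^2\min(p,q)T\ge SA/128$, which proves the claim. ∎

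In these models, every visit to a failed site also needs a new passage through the gate. Collecting $n$ samples of every state-action pair therefore takes $\Omega(SADn)$ steps in expectation, and every behavior policy has $\mu_{\min}=O(1/(SAD))$. This justifies the comparison in Section 2.

## 7 Conclusion

We strengthened the convergence theorem of [1] to a finite-time guarantee that is minimax optimal up to logarithms. In the outage model, the training time is governed by the sum of the horizon and the twin diameter, regardless of the rarity and cost of failures.

The result is tabular. It assumes known failure rates, as in [1], and a twin that can force or suppress a failure. Accuracy is relative to the envelope, which may exceed $|V^*|$. Unlike FIRE-ImRE, the last step of EMBER stores an empirical model. We have not optimized the logarithmic factors or run experiments.

## Appendix A: Proof of Theorem 4

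Give each triple an infinite stack of independent successors, read in order. Given the history at any time, the unread entries are independent with their original laws.

Put $K=D+1$. For $C_0$ large, $m>K+1$, and each of $J$, $1+\ln T_0$, $\ln(1+K)$ and $\log_2K$ is at most $L$.

### A.1 Validity and Boundedness

Fix a left child $I=[u,v)$ and a triple $x$, and condition on the history at time $v$. This fixes $\Delta_I$. Now fix a number of subsequent samples of $x$.

By Lemma 3, each group independently satisfies $\Sigma_i/(n_i+1)\le P_x\Delta_I$ with probability at least $1/13$. This is immediate if the group is empty or the mean is zero. So the estimate is invalid with probability at most $(12/13)^G\le e^{-L}$. A union bound over windows, triples and sample counts proves (i).

Let $\tau\le T_0$ be the first time at which the run stops or an estimate is invalid. For the analysis, freeze the labels after $\tau$.

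Suppose $t\le\tau$ and $\ell_t(s)>0$. At the last increase of this label, it was set to the minimum of (3) over triples at $s$. Labels and counts only increase, so
$$\ell_t(s)\le1+P_x\ell_t-\frac m{N_t(x)+1}\qquad\text{for every }x\text{ at }s.\tag{7}$$
In particular, at all states, including those with label zero,
$$P_x\ell_t-\ell_t(s)\ge-1.\tag{8}$$

For $t<\tau$, some state has label zero. Follow a policy that reaches it in expected time at most $D$. Optional stopping and (8) give $\ell_t\le D$. The update rule then gives $\ell_\tau\le K$.

In a valid complete run, (7) holds at every state. Since $m>K+1$, it forces $N(x)\ge1$, and so $N(x)+1\le2N(x)$. This proves (ii).

### A.2 Two Bounds on the Increments

For $f\ge0$ with mean $\mu=P_xf$, define
$$\Phi_x(f)=P_x\frac{(f-\mu)^2}{1+\max(f,\mu)},\qquad\rho_t(x)=1+\sum_{I\in\mathcal D(t)}\Phi_x(\Delta_I).$$
For a left child $I=[u,v)$, write $\rho_I=\rho_v$. This quantity is determined at time $v$. For $t\in I^+$ we have $I\in\mathcal D(v)\subseteq\mathcal D(t)$, so
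$$1+\Phi_x(\Delta_I)\le\rho_I(x)\le\rho_t(x).\tag{9}$$

We also use a telescoping bound. Let $(f_t)$ be a bounded adapted sequence of functions on states with $f_0=0$, and put $d_t(f)=P_{x_t}f_t-f_t(s_t)$. Replacing $P_{x_t}f_t$ by $f_t(s_{t+1})$ inside the expectation gives
$$\mathbb E\sum_{t<\tau}d_t(f)=\mathbb E\Big[f_\tau(s_\tau)-\sum_{t<\tau}(f_{t+1}-f_t)(s_{t+1})\Big].$$
Therefore
$$\Big|\mathbb E\sum_{t<\tau}d_t(f)\Big|\le2\,\mathbb E\sum_s\sum_{t<\tau}|f_{t+1}(s)-f_t(s)|.\tag{10}$$

**Lemma 8.** $\ \mathbb E\sum_{t<\tau}\rho_t(x_t)\le9L^2(\mathbb E\tau+2SK)$.

*Proof.* Let $\ell^k_t=\ell_{2^k\lfloor t/2^k\rfloor}$. By (8), $d_t(\ell^k)\ge-1$, so $|d_t(\ell^k)|\le d_t(\ell^k)+2$. Then (10) gives
$$\mathbb E\sum_{t<\tau}|d_t(\ell^k)|\le2\mathbb E\tau+2SK.$$
Fix $k<J$ and put $f_t=\ell_t^k-\ell_t^{k+1}$. This is the increment of the level-$k$ window in $\mathcal D(t)$, or zero if there is none. Its total variation is at most $2K$ per state, and $\mathbb E\sum_{t<\tau}|d_t(f)|\le4\mathbb E\tau+4SK$.

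The function $\varphi(y)=(1+y)\ln(1+y)-y$ is $L$-Lipschitz on $[0,K]$ and has $\varphi''(y)=1/(1+y)$. Taylor's theorem at $P_{x_t}f_t$ gives
$$d_t(\varphi\circ f)\ge\tfrac12\Phi_{x_t}(f_t)-L|d_t(f)|.$$
By (10), the expected sum of the left side is at most $4LSK$. Hence
$$\mathbb E\sum_{t<\tau}\Phi_{x_t}(f_t)\le8L(\mathbb E\tau+2SK).$$
Summing over the levels and adding $\mathbb E\tau$ proves the lemma. ∎

**Lemma 9.** *For each triple $x$ and each level $k$, on every sample path,*
$$\sum_{I\text{ left child of level }k}\frac{\operatorname{Var}_x(\Delta_I)}{\rho_I(x)}\le85KL^3.$$

*Proof.* Write $\mu_I=P_x\Delta_I$. On each level, these means sum to at most $K$. We split the variance at the value $4\max(\mu_I,1)$.

*Small values.* Consider the contribution of $\{\Delta_I\le4\max(\mu_I,1)\}$. If $\mu_I\ge1$, it is at most $(1+4\mu_I)\Phi_x(\Delta_I)$. If $\mu_I<1$, it is at most $4\mu_I+\mu_I^2$. By (9), both bounds are at most $5\mu_I\rho_I(x)$. Small values therefore contribute at most $5K$ to the sum.

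*Large values.* Every remaining value lies in a band $(b,2b]$, where $b$ is a power of two with $2\max(\mu_I,1)<b\le K$. Fix $b$, and put
$$y_I=P_x\big[\Delta_I\mathbf 1\{\Delta_I>b\}\big].$$
The band contributes at most $2by_I$ to the variance.

Call a window of any level *light* if its mean is at most $b/2$. Only light windows contribute to this band, and subwindows of light windows are light. For a light window $I'$, on the event $\Delta_{I'}>b$,
$$\frac{(\Delta_{I'}-\mu_{I'})^2}{1+\Delta_{I'}}\ge\frac{\Delta_{I'}}8.$$
Thus $\Phi_x(\Delta_{I'})\ge y_{I'}/8$. Because increments are nonnegative, $y_{I'}$ is also at least the sum of $y$ over any disjoint subwindows of $I'$.

Let $I=[u,v)$ be a light left child of level $k$, and let $I^*$ be the maximal light window containing it. The members of $\mathcal D(v)$ inside $I^*$ are light, have level at least $k$, and partition $I^*\cap[0,v)$. Consequently
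$$\rho_I(x)\ge1+\tfrac18\sum_{I'}y_{I'},$$
where $I'$ ranges over the level-$k$ windows of $I^*$ up to and including $I$. Comparison with an integral now gives
$$\sum_{I\subseteq I^*}\frac{y_I}{\rho_I(x)}\le8\ln(1+K)\le8L,$$
with the sum over left children of level $k$.

Each level has at most $2K/b$ windows that are not light. A maximal light window is either the root or a child of one of these. There are therefore at most $1+4JK/b\le5LK/b$ maximal light windows.

The band thus contributes at most $2b\cdot8L\cdot5LK/b=80KL^2$. There are at most $L$ bands, and the lemma follows. ∎

### A.3 The Running Time

Define the estimation error
$$\mathrm{err}_t=P_{x_t}\ell_t-\sum_{I\in\mathcal D(t)}\hat\mu_{I,t}(x_t).$$
Since $\ell_{t+1}(s_t)\ge\Gamma_t(x_t)$, we have for $t<\tau$
$$1\le(\ell_{t+1}-\ell_t)(s_t)-d_t(\ell)+\frac m{N_t(x_t)+1}+\mathrm{err}_t.$$
Summing and applying (10) gives
$$\mathbb E\tau\le3SK+mML+\mathbb E\sum_{t<\tau}\mathrm{err}_t.\tag{11}$$

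Fix a left child $I=[u,v)$, a triple $x$ and $1\le j\le T_0$. Form the groups from the first $j-1$ entries of the stack of $x$ that are unread at time $v$, whether or not the run goes on to read them. Put
$$Z_{I,x,j}=\max_{i\le G}\frac{|\Sigma_i-n_iP_x\Delta_I|}{n_i+1}.$$
Cyclic dealing gives $n_i+1\ge j/G$. Bounding the maximum of the squares by their sum,
$$\mathbb E\big[Z_{I,x,j}^2\mid\text{history at }v\big]\le\frac{G^2\operatorname{Var}_x(\Delta_I)}j.\tag{12}$$

Suppose time $t$ is the $j$-th use of $x$ in $I^+$. For any $\theta>0$, the contribution of $I$ to $\mathrm{err}_t$ is at most
$$\frac{GP_x\Delta_I}j+Z_{I,x,j}\le\frac{GP_x\Delta_I}j+\frac{Z_{I,x,j}^2}{4\theta\rho_I(x)}+\theta\rho_t(x),$$
where we used (9). Sum the first two terms over all $I$, $x$ and $j\le T_0$, and the last term over the steps actually taken. By (12) and Lemmas 8 and 9,
$$\mathbb E\sum_{t<\tau}\mathrm{err}_t\le CMKL^3+\frac{CMKL^7}\theta+9\theta L^3(\mathbb E\tau+2SK).$$

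Take $\theta=1/(18L^3)$ and substitute in (11). For $C_0$ large,
$$\mathbb E\tau\le2mML+CMKL^{10}\le T_0/8.$$
So $\Pr(\tau=T_0)\le1/8$. By (i), the run is invalid with probability at most $1/8$. Outside these two events it is complete, which proves (iii). ∎

## Appendix B: Proof of Theorem 5

Since $T_0\ge T/(48L)$, condition (5) implies the hypothesis of Theorem 4 for $C_1$ large. Again put $K=D+1$.

### B.1 The Quotas

Let $n^\circ(x)$ be a median of the number of uses of $x$ in a run from $s^\circ$. A complete run visits every state. By Theorem 4(iii), each round therefore reaches $s^\circ$ with conditional probability at least $3/4$. Given the past, a round consequently has:

- a complete main run with $N(x)\le n^\circ(x)$, with probability at least $\frac34(\frac12-\frac14)=\frac3{16}$;
- a main run with $N(x)\ge n^\circ(x)$, with probability at least $\frac38$.

Apply the first fact to step 1 of EMBER and the second to step 2. As $R=6L$, all quotas are defined and met, except with probability $2Me^{-L}$. All main runs of step 1 are valid, except with probability $MT^2e^{-L}$.

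On these events, sum the inequalities of Theorem 4(ii) over the complete main runs of step 1 and divide by $R$. All left sides are nonnegative, and for each $x$ one of them has $N(x)=n(x)$. We obtain (2) with $0\le\ell\le K$ and
$$\nu=\frac m{2R}\ge\frac T{CML^3}.\tag{13}$$

### B.2 The One-Step Errors

Condition on step 1, with all quotas positive. Define $\hat P_x$ from the next $n(x)$ entries of the stack of $x$. These samples are independent, and they are the ones EMBER uses whenever the quotas are met. Since $\hat P_x$ is supported within the support of $P_x$, (1) gives $|\hat Q(s,a)|\le W(s)$.

Fix $(s,a)$. For $y\in[-1,1]$, let $V^y$ solve (4) with the entry $\hat Q(s,a)$ replaced by the constant $yW(s)$. It is independent of the samples at $(s,a,0)$ and $(s,a,1)$. Induction along value iteration, using (1), gives
$$|V^y|\le W,\qquad|V^y-V^{y'}|\le|y-y'|\,W.$$
By uniqueness of the fixed point, $V^y=\hat V$ for $y=\hat Q(s,a)/W(s)$.

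For $x=(s,a,z)$, the function $g^y=r(x,\cdot)+\gamma V^y$ is bounded in absolute value by $Y_x$ on the support of $P_x$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|(\hat P_x-P_x)g^y|\le\sqrt{\frac{2L\operatorname{Var}_x(g^y)}{n(x)}}+\frac{4LY_x}{3n(x)}.$$
Take a union bound over all triples and the $2T+1$ multiples $y$ of $1/T$.

Rounding $y$ to this grid changes $g^y$ and its standard deviation by at most $Y_x/T\le Y_x/n(x)$. Put $g=r+\gamma\hat V$ and $e_x=(\hat P_x-P_x)g$. Since $L\ge3$, we obtain for all $x$
$$|e_x|\le\sqrt{\frac{3L\operatorname{Var}_x(g)}{n(x)}}+\frac{3LY_x}{n(x)}.\tag{14}$$
The total probability excluded so far is at most $9MT^2e^{-L}\le\delta$. The rest of the proof is deterministic.

### B.3 Accumulating the Errors

Fix an initial pair $(s_0,a_0)$ and a policy $\pi$ to follow afterwards. For a function $f$ of the triple, write
$$\langle f\rangle=\mathbb E^\pi\sum_{t\ge0}\gamma^tf(x_t),\qquad\bar f(s,a)=\sum_zw_z(s)f(s,a,z),$$
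where the expectation is in the true system. Then $\langle f\rangle=\langle\bar f\rangle$. For any function $u$ on states, writing $Pu$ for $x\mapsto P_xu$,
$$\langle u-\gamma Pu\rangle=u(s_0).\tag{15}$$
Together with (1), this gives $\langle P|r|\rangle\le W(s_0)$.

**Coverage.** Put $u=K-\ell\ge0$, so that (2) reads $\nu/n(x)\le1+u(s)-P_xu$. Multiply by $Y_x$ and average over $z$. Since $\bar Y\le W$ and $Y_xP_xu\ge\gamma P_x(Wu)$,
$$\nu\,\overline{Y/n}\le W+Wu-\gamma\,\overline{P(Wu)}.$$
By (15) and the definition of $H_W$,
$$\langle Y/n\rangle\le\frac{(H_W+K)\,W(s_0)}\nu.\tag{16}$$

**Variance.** Put $q=\overline{Pg}$, so that $|q|\le W$ and $\hat Q=q+\bar e$. The Cauchy–Schwarz inequality gives, on the support of $P_x$,
$$\frac{g^2}{Y_x}\le\frac{(r+\gamma\hat V)^2}{|r|+\gamma W}\le|r|+\gamma\frac{\hat V^2}W.$$
Applied to the average over $z$, it also gives
$$\overline{(Pg)^2/Y}\ge\frac{q^2}W\ge\frac{\hat V^2}W-2|\hat V-q|.$$
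Take the $P_x$-mean of the first inequality, subtract the second, and apply (15) to $\hat V^2/W$. This yields
$$\langle\operatorname{Var}(g)/Y\rangle\le W(s_0)+2\langle|\hat V-q|\rangle.$$

Since $\hat V\ge\hat Q$, we have $\hat V-q\ge\bar e$, and so $|\hat V-q|\le\hat V-q+2|\bar e|$. Also $\langle\hat V-q\rangle=\hat V(s_0)-\langle Pr\rangle\le2W(s_0)$ by (15). Therefore
$$\langle\operatorname{Var}(g)/Y\rangle\le5W(s_0)+4\langle|e|\rangle.\tag{17}$$

**Combining the bounds.** Put $\beta=\langle|e|\rangle/W(s_0)$ and $\zeta^2=3L(H_W+K)/\nu$. By (14), (16), (17) and Cauchy–Schwarz,
$$\beta\le\zeta\sqrt{5+4\beta}+\zeta^2\le\sqrt5\,\zeta+\frac\beta2+3\zeta^2.$$
Thus $\beta\le5\zeta+6\zeta^2$. By (5) and (13), $\zeta\le\xi/22$ for $C_1$ large. Hence, for every initial pair and every policy,
$$\langle|e|\rangle\le\tfrac\xi2\,W(s_0).\tag{18}$$

Finally, for a stationary policy $\pi$,
$$\hat Q-Q^\pi=\bar e+\gamma\,\overline{P(\hat V-V^\pi)}.$$
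We have $\hat V(s)\ge\hat Q(s,\pi(s))$, with equality for $\pi=\hat\pi$. Iteration therefore gives $(\hat Q-Q^\pi)(s_0,a_0)\ge\langle e\rangle$, again with equality for $\hat\pi$. Apply (18) to an optimal policy and to $\hat\pi$, and use $Q^{\hat\pi}\le Q^*$:
$$-\tfrac\xi2W\le\hat Q-Q^*\le\hat Q-Q^{\hat\pi}\le\tfrac\xi2W.$$
So $\hat Q$ is $\xi$-accurate, and $V^*-V^{\hat\pi}=(V^*-\hat V)+(\hat V-V^{\hat\pi})\le\xi W$. ∎
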